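# Test Inputs That Preserve the Finite Impulse Response of a Composite Optimal Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salapaka, Voulgaris, and Dahleh showed that the closed loop minimizing a positive combination of the $l_1$-norm, the squared $\mathscr H_2$-norm, and the peaks of the step and pulse responses has a finite impulse response (FIR). This paper asks which other test inputs may replace the step. The plants are discrete-time and single-input single-output, with no interpolation conditions on the unit circle; complex and repeated zeros are allowed. We answer the question for every bounded rational input that converges, has an aperiodic steady state, or is a sinusoid. For such an input, the optimum is FIR for all plants and weights if and only if the response of every FIR system to that input attains its peak. Otherwise, some optimum is irrational. In particular, a sinusoid qualifies exactly when it is periodic. For the unit delay and the input $\sin k\theta$, with $\theta/\pi$ irrational, the optimum is irrational on a set of weights of positive measure. For almost every $\theta$, this set can be chosen so that the impulse response decays with exponent $-2$ and the excess cost of the best FIR designs decays with exponent $-4$, both in the sense of upper limits.

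**Key Words.** Duality theory, $l_1$-optimization, multiobjective control, fixed inputs, Diophantine approximation.

## 1. Introduction

Let $\phi$ be the impulse response of a stable closed loop, and let $w$ be a fixed test input. A designer concerned with bounded disturbances, white noise, and the transients caused by $w$ and by a pulse may minimize

$$c_1\|\phi\|_1+c_2\|\phi\|_2^2+c_3\|\phi*w\|_\infty+c_4\|\phi\|_\infty$$

over all stabilizing controllers. Salapaka, Voulgaris, and Dahleh (Ref. 1) proved that, when $w$ is the unit step, the optimum is unique and FIR. They list steps, impulses, and sinusoids as the inputs of interest. Their proof, however, uses a special fact about the first two: truncating $\phi$ cannot increase the peak of the response. They attribute the FIR structure to the $l_1$-term, which suggests that the choice of $w$ should not matter. We show that it does.

FIR optimality is known for the one-block $l_1$-problem (Ref. 2) and for the scalar $l_1/\mathscr H_2$-problem (Ref. 3). The peak response to a fixed input is minimized in Ref. 4. Time-domain specifications are combined with other objectives in Ref. 5 by infinite-dimensional linear programming, and Ref. 6 estimates the truncation length sufficient for a given accuracy in programs of this kind. Optimal solutions of infinite order are known to occur in mixed $\mathscr H_2/\mathscr H_\infty$-control (Ref. 7). To our knowledge, it has not been asked for which inputs the composite problem terminates exactly.

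We settle this question for bounded rational inputs that converge, have an aperiodic steady state, or are sinusoids. The optimum is FIR for all plants and weights in the following cases and, within these classes, in no others:

- the input tends to zero;
- the input has a nonzero limit, and each pole of $\hat w$ on $(1,\infty)$ is preceded there by a zero;
- the input is a periodic sinusoid.

In the remaining cases within these classes, some plant has an irrational optimum. Thus, a step may be passed through an underdamped second-order filter, but not through a first-order lag. For $\sin k\theta$ with $\theta/\pi$ irrational, the failure already occurs for the unit delay, on a set of weights of positive measure.

The mechanism is a Lagrange multiplier located at infinite time. It adds a nondecaying term to the dual sequence, and this term can cancel the threshold created by the $l_1$-norm. The special role of real poles and zeros is familiar from limits on overshoot (Ref. 8) and from oscillation theory (Ref. 9).

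Section 2 states the problem, and Section 3 proves the classification. Section 4 gives two examples. Section 5 studies the unit delay and obtains exact decay and approximation exponents for almost every frequency. Section 6 concludes.

**1.1. Notation.** Sequences are real unless stated otherwise, and right-sided sequences are extended by zero to negative times. We write $\hat x(\lambda)=\sum_k x(k)\lambda^k$ and $\langle x,v\rangle=\sum_{k\ge0}x(k)v(k)$. A sequence is *FIR* if its support is finite, and *rational* if $\hat x$ is rational. The unit pulse is $\delta$. A polynomial $R(\lambda)=\sum_iR_i\lambda^i$ acts on two-sided sequences by $(R*x)(t)=\sum_iR_ix(t-i)$. For an integer $T\ge1$, define the ramp

$$r_T(t)=\min\{1,\max\{t,0\}/T\}.$$

For complex numbers, $x\cdot y=\operatorname{Re}(x\bar y)$.

## 2. Problem Formulation

As in Ref. 1, the Youla parametrization gives the set of achievable closed loops as

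$$\Phi=\{h-u*q:q\in l_1\},\qquad h,u\in l_1.$$

We call $(h,u)$ a *plant* when the following holds.

**Assumption A.** The function $\hat u$ has no zeros on the unit circle.

Ref. 1 also assumes, for ease of presentation, that the zeros inside the disc are real and distinct. We do not make that assumption.

Let $U$ be the monic real polynomial having the same zeros as $\hat u$ in the open unit disc, with multiplicities, and no others. By Wiener's lemma, $u*l_1=U*l_1$. The annihilator of this closed subspace is

$$E=\Big\{v\in l_\infty:\sum_iU_iv(k+i)=0\text{ for all }k\ge0\Big\}.$$

Every element of $E$ is rational and tends to zero. Conversely, every rational sequence tending to zero belongs to $E$ for some such $U$.

Throughout, $w$ is nonzero, bounded, and rational. Given weights $c_1,\dots,c_4>0$, the problem is

$$\nu=\inf_{\phi\in\Phi}f(\phi),\qquad f(\phi)=c_1\|\phi\|_1+c_2\|\phi\|_2^2+c_3\|\phi*w\|_\infty+c_4\|\phi\|_\infty. \tag{1}$$

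A nonzero constant factor in $w$ can be absorbed in $c_3$.

**2.1. Classes of Test Inputs.** By partial fractions, $w$ differs by a summable sequence from its *steady state*

$$p(k)=\sum_{l=1}^J a_l\omega_l^k,\qquad k\in\mathbb Z,$$

where the $\omega_l$ are distinct, $|\omega_l|=1$, and $a_l\ne0$. The sum may be empty. The steady state is *aperiodic* if some $\omega_l$ is not a root of unity.

**Definition 2.1.** An input with a nonzero limit is of *lag type* if $\hat w$ has a real pole $y>1$ and no zero in $(1,y)$.

We compare three properties of $w$:

- **(P1)** For every plant and all weights, the solution of (1) is FIR.
- **(P2)** For every plant and all weights, the solution of (1) is rational.
- **(P3)** For every FIR sequence $\phi$, the supremum $\sup_t|(\phi*w)(t)|$ is attained.

## 3. Existence, Uniqueness, and Structure of the Optimal Solution

We first derive optimality conditions. We then identify inputs that force termination and construct irrational solutions for others.

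**3.1. Existence and Optimality Conditions.** For $\phi\in l_1$, put $s=\phi*w$ and $M=\|s\|_\infty$. If $\phi\ne0$, then $M>0$. A *contact time* is a time $t$ with $|s(t)|=M$.

For $j\ge0$, let $w_t(j)=w(t-j)$ and $p_t(j)=p(t-j)$, so that $s(t)=\langle\phi,w_t\rangle$. Let $\Gamma$ be the closed convex hull of $\{\pm p_t:t\in\mathbb Z\}$. It is a compact symmetric subset of a finite-dimensional space of trigonometric sums.

By recurrence, the supremum of the modulus of a trigonometric sum equals its upper limit at $+\infty$. Also, $w_t-p_t\to0$ pointwise and boundedly as $t\to\infty$. Hence,

$$\max_{\gamma\in\Gamma}\langle\phi,\gamma\rangle=\limsup_{t\to\infty}|s(t)|\le M. \tag{2}$$

A subgradient $\chi$ of the $l_1$-norm at $\phi$ is a sequence with $|\chi(j)|\le1$ and $\chi(j)=\operatorname{sgn}\phi(j)$ on the support of $\phi$. A subgradient $\rho$ of the $l_\infty$-norm at $\phi\ne0$ is finitely supported, vanishes where $\phi$ does, and satisfies $\rho(j)\phi(j)\ge0$.

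**Lemma 3.1.** Problem (1) has a unique solution. A nonzero $\phi\in\Phi$ is the solution if and only if there are subgradients $\chi,\rho$ as above, together with $\mu\in l_1$, $m\ge0$, and $\gamma\in\Gamma$, such that

$$c_1\chi+2c_2\phi+c_3g+c_4\rho\in E,\qquad g:=\sum_{t\ge0}\mu(t)w_t+m\gamma, \tag{3}$$

$$\|\mu\|_1+m=1,\qquad \mu(t)s(t)=|\mu(t)|M,\qquad m\langle\phi,\gamma\rangle=mM. \tag{4}$$

**Proof.** Existence and uniqueness follow as in Ref. 1. The set $\Phi$ is weak-star closed, and $f$ is weak-star lower semicontinuous, strictly convex, and has bounded sublevel sets.

All four terms of $f$ are convex and norm continuous. Thus, $\phi$ is optimal exactly when a sum of their subgradients lies in $E$. It remains to describe the subgradients of the third term.

The set $\Omega=\{\pm w_t:t\ge0\}\cup\Gamma$ is weak-star compact. By (2), the peak of $\phi*w$ is the maximum of $\langle\phi,\cdot\rangle$ over $\Omega$. Its subgradients are therefore the elements $g$ of the weak-star closed convex hull of $\Omega$ with $\langle\phi,g\rangle=M$. That hull consists of the barycenters of probability measures on $\Omega$ (Ref. 10, Proposition 1.2). Separating the mass on $\Gamma$ from the remaining atoms gives (3) and (4). □

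**Lemma 3.2.** The multipliers in Lemma 3.1 satisfy $c_3m\|\gamma\|_\infty\le c_1$. If $\phi$ is not FIR, then equality holds, $\langle\phi,\gamma\rangle=M$, and

$$-\operatorname{sgn}\phi(j)\,\gamma(j)\to\|\gamma\|_\infty\quad\text{as }j\to\infty\text{ in the support of }\phi. \tag{5}$$

**Proof.** We have

$$\Big|\sum_t\mu(t)w_t(j)\Big|\le\|w\|_\infty\sum_{t\ge j}|\mu(t)|\to0.$$

So (3) gives $c_1\chi(j)+c_3m\gamma(j)\to0$. Since $\limsup|\gamma(j)|=\|\gamma\|_\infty$, the inequality follows. If the support is infinite, taking the limit along it gives equality and (5). In particular, $m>0$, and (4) gives $\langle\phi,\gamma\rangle=M$. □

The next lemma recognizes a given sequence as an optimum.

**Lemma 3.3.** Let $0\ne\phi\in l_1$ and $\gamma\in\Gamma$ satisfy $\langle\phi,\gamma\rangle=M$. Suppose that, for some subgradient $\chi$ of the $l_1$-norm at $\phi$, the sequence $\chi+\phi+\gamma/\|\gamma\|_\infty$ is rational and tends to zero. Then $\phi$ solves (1) for some weights and some plant with $h,u$ FIR.

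**Proof.** Take the weights $(1,1/2,1/\|\gamma\|_\infty,1)$, with $\mu=0$ and $m=1$. The sum in (3) is rational and tends to zero, so it belongs to $E$ for some $U$. Let $\hat u=U$. Let $\hat h$ be a real polynomial interpolating $\hat\phi$ at the zeros of $U$, with multiplicities. Lemma 3.1 applies. □

**3.2. Inputs That Force a Finite Impulse Response.** We shall use exponentials whose rate varies slowly. Given $0<\alpha<\beta$, set $\lambda_t=\alpha+(\beta-\alpha)r_T(t)$. Define a positive two-sided sequence $\kappa$ by

$$\kappa(0)=1,\qquad \kappa(t-1)=\lambda_t\kappa(t). \tag{6}$$

Since $\kappa(t-i)=\lambda_t\cdots\lambda_{t-i+1}\kappa(t)$, every fixed polynomial $R$ satisfies

$$(R*\kappa)(t)=\kappa(t)\,[R(\lambda_t)+O(1/T)],\quad\text{uniformly in }t. \tag{7}$$

If $w$ has a nonzero limit, we normalize the limit to 1 and write

$$\hat w=\frac{N}{(1-\lambda)D_0},\qquad N(1)=D_0(1)=1, \tag{8}$$

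with $N,D_0$ coprime real polynomials.

**Lemma 3.4.** A convergent input that is not of lag type has (P1).

**Proof.** If the limit is zero, then $\Gamma=\{0\}$, and Lemma 3.2 gives the claim.

Otherwise, $\Gamma$ consists of the constants in $[-1,1]$. Suppose that an optimum is not FIR. By Lemma 3.2, a scalar multiple $\phi$ of it satisfies $\sum_j\phi(j)=1$, $s\le1$, and $\phi(j)\le0$ for large $j$. Define bounded two-sided sequences

$$a(t)=1-s(t),\qquad e(t)=\sum_{j\le t}\phi(j)-1.$$

Then $a\ge0$, and $e(t)>0$ for all large $t$. By (8),

$$D_0*a=-N*e. \tag{9}$$

Let $\mathscr P$ be the set of nonzero, nonnegative, summable two-sided sequences that vanish at all large positive times. It is closed under convolution. It suffices to find a summable $k$ with

$$D_0*k\ge0,\qquad N*k\in\mathscr P. \tag{10}$$

Indeed, after convolution with $k$, the left side of (9) is nonnegative, while the right side is negative at large times.

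First let $R$ be a polynomial of degree $n$ that is positive on $[1,\infty)$. Choose $\alpha\in(0,1)$ with $R>0$ on $[\alpha,\infty)$. By Pólya's theorem, if a polynomial $Q(X)$ is positive on $[0,\infty)$, then $(1+X)^LQ(X)$ has nonnegative coefficients for large $L$ (Ref. 11, Section 2.24). Taking $X=(\lambda-\alpha)/\alpha$ gives

$$\lambda^LR(\lambda)=\sum_{i=0}^{L+n}b_i(\lambda-\alpha)^i,\qquad b_i\ge0.$$

On the unit circle, $(\lambda-\alpha)^{-1}=\sum_{i\ge0}\alpha^i\lambda^{-i-1}$. Therefore, the sequence $k_R$ with transform $\lambda^L(\lambda-\alpha)^{-L-n}$ satisfies $k_R\in\mathscr P$ and $R*k_R\in\mathscr P$.

If $N$ has no zero in $(1,\infty)$, then neither does $D_0$, and $k=k_N*k_{D_0}$ satisfies (10).

Otherwise, write

$$N=N_0\prod_i(1-\lambda/x_i),\qquad 1<x_1\le x_2\le\cdots,$$

with $N_0>0$ on $[1,\infty)$. Since $w$ is not of lag type, $D_0>0$ on $[\alpha,x_1]$ for some $\alpha\in(0,1)$. Use (6) with this $\alpha$ and $\beta=x_1$. Then $\kappa$ is summable, and (7) gives $D_0*\kappa>0$ for large $T$. Moreover,

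$$((1-\lambda/x_1)*\kappa)(t)=\kappa(t)(1-\lambda_t/x_1),$$

and this sequence belongs to $\mathscr P$. Let $k'$ be the nonnegative summable sequence with transform $\prod_{i\ge2}(1-\lambda/x_i)^{-1}$. Then $k=k_{N_0}*\kappa*k'$ satisfies (10). □

For a sinusoid $w(k)=\cos(k\theta+\psi)$, introduce the points of the complex plane

$$n_t=e^{-i(t\theta+\psi)},\qquad d_j=e^{-ij\theta},\qquad x_t=\sum_{j\le t}\phi(j)d_j\quad(0\le t\le\infty). \tag{11}$$

Then $s(t)=n_t\cdot x_t$. The elements of $\Gamma$ are the sequences $\gamma(j)=\zeta\cdot d_j$ with $\zeta$ in the closed convex hull of $\{\pm n_t\}$.

**Lemma 3.5.** A sinusoid with $\theta/\pi$ rational has (P1).

**Proof.** Let $q$ be the reduced denominator of $\theta/\pi$, and suppose that the optimum is not FIR. The vectors $-\operatorname{sgn}\phi(j)\,d_j$, with $j$ in the support, take finitely many values. Let $\mathscr D$ be the set of values taken infinitely often.

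Call $n\in\{\pm n_t\}$ *active* if $n\cdot x_\infty=M$. It suffices to find an active $n$ such that $n\cdot d\ge0$ for all $d\in\mathscr D$, with at least one strict inequality. Indeed, at a large time $t$ with $n=\pm n_t$, we then obtain the contradiction

$$\pm s(t)=M-\sum_{j>t}\phi(j)\,n\cdot d_j>M.$$

If $q=1$, we may rescale $w$ so that $\psi=0$. Lemma 3.2 then gives $\zeta=\operatorname{sgn}x_\infty$ and $\mathscr D=\{\zeta\}$. Take $n=\zeta$.

If $q\ge2$, both $\{\pm n_t\}$ and $\{\pm d_j\}$ are vertex sets of regular $2q$-gons. By Lemma 3.2 and (2), $\zeta$ is an active vertex or lies on an edge with two active endpoints. An active vertex $n$ nearest in angle to $\zeta$ is therefore within angle $\pi/(2q)$ of it. By (5), the same is true of each $d\in\mathscr D$. Hence,

$$n\cdot d\ge\cos(\pi/q)\ge0.$$

If all these products vanish, then $q=2$, $\zeta$ is the midpoint of an edge, and $\mathscr D$ consists of the other endpoint. In that case, take this endpoint as $n$. □

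**3.3. Inputs That Admit Irrational Solutions.** We need a rational sequence that crosses the $l_1$-threshold infinitely often, by amounts as small as we prescribe.

**Lemma 3.6.** Suppose that $|\gamma(j)|\le1$ for all $j$ and that $|\gamma(j)|>1-32^{-j}$ infinitely often. Let $\tau_j>0$. There are real $\beta_0,\beta_1$ such that, with

$$\eta(j)=4^{-j}\big[4^{-j}-\sin^2(\beta_0+j\beta_1)\big],\qquad y_j=|\gamma(j)|(1+\eta(j))-1,$$

we have $y_j\le\tau_j$ for all $j\ge2$, and $y_j>0$ infinitely often.

**Proof.** Give $(\beta_0,\beta_1)\in(\mathbb R/\pi\mathbb Z)^2$ the uniform probability $\Pr$. The variables $\vartheta_j=\beta_0+j\beta_1$ are uniform and pairwise independent, and $y_j$ is a continuous function of $\vartheta_j$. For $j\ge2$, define

$$B_j=\{y_j>\tau_j\},\qquad S_j=\{0<y_j<\tau_j\},\qquad F=\Big(\bigcup_{j\ge2}B_j\Big)^c.$$

The condition $y_j>0$ implies $|\sin\vartheta_j|<2^{-j}$. Hence, $\Pr(B_j)\le2^{-j}$, and the compact set $F$ has probability at least $1/2$. Each $B_j$ has a null boundary.

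If $|\gamma(j)|>1-32^{-j}$, then $y_j$ is positive at $\vartheta_j=0$ and negative at $\vartheta_j=\pi/2$. Thus, the open set $S_j$ is nonempty for infinitely many $j$. For these $j$, let $\Pr_j$ be the probability conditioned on $S_j$. Its Fourier coefficients vanish except at the integer multiples of $(1,j)$, so $\Pr_j\to\Pr$ weakly. By independence, $\Pr_j(B_i)\le2^{-i}$ for $i\ne j$. Also, $\Pr_j(B_j)=0$.

For any open set $O$ and any $n\ge2$, it follows that

$$\Pr\nolimits_j(O\cap F)\ge\Pr\nolimits_j\Big(O\setminus\bigcup_{i=2}^n\overline{B_i}\Big)-2^{-n}.$$

Letting $j\to\infty$ and then $n\to\infty$ gives

$$\liminf_j\Pr\nolimits_j(O\cap F)\ge\Pr(O\cap F).$$

Let $F'\subset F$ be the support of the restriction of $\Pr$ to $F$. By the last inequality, $\bigcup_{j\ge n}S_j$ meets $F'$ in a relatively open dense set for every $n$. Baire's theorem gives a point of $F'$ lying in infinitely many $S_j$. □

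**Lemma 3.7.** Suppose that an FIR sequence $\phi^0$ has response $s^0=\phi^0*w$ with $|s^0(t)|<1$ for all $t$. Suppose also that some $\gamma\in\Gamma$ satisfies

$$\langle\phi^0,\gamma\rangle=1,\qquad |\gamma(j)|>(1-32^{-j})\|\gamma\|_\infty\ \text{ infinitely often}. \tag{12}$$

Then (P2) and (P3) fail.

**Proof.** By (2), $\|s^0\|_\infty=1$, so (P3) fails.

Write $\hat w=N/D$ in lowest terms. Let $\hat b_j$ be $\lambda^j$ minus its remainder modulo $D$. Then $b_j*w$ is FIR, and (2) gives $\langle b_j,\gamma\rangle=0$. Since $b_j*w$ is FIR, we can choose $0<\tau_j\le1/j!$ so that

$$\tau_j\|b_j\|_1\le2^{-j},\qquad \tau_j|(b_j*w)(t)|\le2^{-j}(1-|s^0(t)|)\quad\text{for all }t.$$

Apply Lemma 3.6 to $\tilde\gamma=\gamma/\|\gamma\|_\infty$. Take $j_0\ge\max\{2,\deg D\}$ beyond the support of $\phi^0$, and set

$$\phi=\phi^0-\sum_{j\ge j_0}\operatorname{sgn}\gamma(j)\max\{y_j,0\}\,b_j.$$

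The series converges in $l_1$. By the choice of $\tau_j$ and by (2),

$$\|\phi*w\|_\infty=\langle\phi,\gamma\rangle=1.$$

For $j\ge j_0$, we have $\phi(j)=-\operatorname{sgn}\gamma(j)\max\{y_j,0\}$. For these $j$, put

$$\chi(j)=-\tilde\gamma(j)(1+\eta(j))-\phi(j).$$

This equals $\operatorname{sgn}\phi(j)$ if $y_j>0$, and has modulus at most 1 otherwise. Thus, $\chi$ extends to a subgradient of the $l_1$-norm at $\phi$. For $j\ge j_0$, the sequence $\chi+\phi+\tilde\gamma$ equals $-\tilde\gamma\eta$, a finite sum of decaying exponentials. By Lemma 3.3, $\phi$ is an optimum.

Finally, $\hat\phi$ is entire and is not a polynomial. Hence, it is irrational. □

**Lemma 3.8.** The hypotheses of Lemma 3.7 hold if $w$ is of lag type or has an aperiodic steady state.

**Proof.** *Lag type.* In (8), we have $D_0(y)=0$ and $N>0$ on $[1,y]$. Use (6) with $\alpha=1$ and $\beta=y$. Then $1-\kappa$ is right-sided, and $\kappa(t)$ is a constant multiple of $y^{-t}$ for $t\ge T$. Therefore,

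$$\phi^0=((1-\lambda)D_0)*(1-\kappa)$$

is FIR, with response $s^0=1-N*\kappa$.

By (7), $N*\kappa>0$ for large $T$. Choose $a\in(0,1)$ such that $N<3/2$ on $[1,1+a(y-1)]$. For $t\le aT$, (7) and $\kappa\le1$ give $(N*\kappa)(t)<2$ when $T$ is large. The same holds for $t>aT$, since $\kappa(t)\to0$ uniformly on that range as $T\to\infty$. Thus, $|s^0(t)|<1$ and $s^0(t)\to1$. The sequence $\gamma\equiv1$ satisfies (12).

*Aperiodic steady state.* Let $G$ be the closure of the set of points $\omega^t=(\omega_1^t,\dots,\omega_J^t)$, $t\in\mathbb Z$. It is an infinite compact metrizable group, so it has no isolated points. Every forward orbit under multiplication by $\omega$ is dense in $G$. For $z\in G$, define the real sequences

$$\gamma_z(j)=\sum_la_lz_l\omega_l^{-j},\qquad \sigma_z(t)=J^{-1}\sum_l\bar z_l\omega_l^t.$$

Then $\gamma_z\in\Gamma$ and $\|\gamma_z\|_\infty=\|p\|_\infty$. Also, $|\sigma_z(t)|<1$ unless $z=\pm\omega^t$.

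Consider the inequality

$$|\gamma_z(j)|>(1-e^{-j^2})\|p\|_\infty. \tag{13}$$

For each $n$, the set of $z$ satisfying (13) for some $j\ge n$ is open. It is dense because it contains a forward orbit of a maximizer of $|\sum_la_lz_l|$ over $G$. By Baire's theorem, we can fix $z\notin\{\pm\omega^t:t\in\mathbb Z\}$ satisfying (13) infinitely often.

Write $\hat w=N/D$ in lowest terms, so that $D(\bar\omega_l)=0\ne N(\bar\omega_l)$. The real sequence

$$\xi(t)=J^{-1}\sum_l\bar z_l\omega_l^t/N(\bar\omega_l)$$

satisfies $D*\xi=0$ and $N*\xi=\sigma_z$. Put $\xi_T(t)=r_T(t)\xi(t-T)$. Then $\phi^0=D*\xi_T$ is FIR, and its response is $s^0=N*\xi_T$. For a constant $C$ independent of $T$,

$$|s^0(t)-r_T(t)\sigma_z(t-T)|\le C/T,$$

and the difference vanishes for $t\ge T+\deg N$.

It follows that $|s^0(t)|<1$ for $0\le t<T-C$ and for $t\ge T+\deg N$. At the remaining times, $t-T$ lies in a fixed finite set, on which $|\sigma_z|<1$. So $|s^0(t)|<1$ there too, provided $T$ is large.

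Let $\gamma=\gamma_{z\omega^T}$, and choose $t_n\to\infty$ with $\omega^{t_n-T}\to z$. Then $p_{t_n}\to\gamma$ and $s^0(t_n)\to1$, so $\langle\phi^0,\gamma\rangle=1$. Since $\gamma(j+T)=\gamma_z(j)$, the rest of (12) follows from (13). □

These lemmas combine to give the classification.

**Theorem 3.1.** Let $w$ be a nonzero bounded rational input that converges, has an aperiodic steady state, or is a sinusoid. Then (P1), (P2), and (P3) are equivalent. Moreover:

(i) If $w$ tends to zero, they hold.

(ii) If $w$ has a nonzero limit, they hold if and only if $w$ is not of lag type.

(iii) If the steady state of $w$ is aperiodic, they fail.

(iv) If $w$ is a sinusoid of frequency $\theta$, they hold if and only if $\theta/\pi$ is rational.

**Proof.** In the cases where failure is asserted, Lemmas 3.7 and 3.8 show that (P2) and (P3) fail. Hence, so does (P1).

In the other cases, Lemmas 3.4 and 3.5 give (P1), and therefore (P2). Suppose that (P3) fails in one of them. Scale an FIR sequence with an unattained peak so that the peak is 1. By (2), some $\gamma\in\Gamma$ pairs with it to give 1. Here $\gamma$ is periodic, so (12) holds. Lemma 3.7 now contradicts (P2). □

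For instance, the input with transform $(1-a\lambda)/[(1-\lambda)(1-b\lambda)]$, where $0<a,b<1$, has (P1) exactly when $a\ge b$.

The plants constructed in Lemma 3.7 may have complex and repeated zeros. Example 4.1 and Section 5 show that failures also occur with real distinct zeros.

## 4. Examples

**Example 4.1.** Consider the step passed through a first-order lag,

$$w(k)=1-2^{-k-1},\qquad \hat w=\frac{1}{2(1-\lambda)(1-\lambda/2)}.$$

Let $\hat u=\lambda(\lambda-1/4)$ and $\hat h=1-4\lambda/15$, and let all weights equal 1. The optimum is

$$\hat\phi=\frac{1-\lambda/2}{1-\lambda/4},\qquad \phi=(1,-1/4,-1/16,\dots).$$

Indeed, $\hat\phi$ agrees with $\hat h$ at $0$ and $1/4$, and the response increases to $2/3=\sum_j\phi(j)$. Take $m=1$, $\gamma\equiv1$, and $\rho=\delta$. The sum in (3) is $7\delta(j)-2\cdot4^{-j}$, which belongs to $E$.

**Example 4.2.** The equivalence in Theorem 3.1 does not extend to all inputs with a periodic steady state. Put $z=\lambda^2$, and let

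$$w=(2,1,1,0,1,0,1,0,\dots),\qquad \hat w=\lambda+\frac{2-z}{1-z}.$$

Every FIR response is eventually periodic, so (P3) holds. Now take

$$\hat\phi=F(z)-\frac{\lambda z^3}{8},\qquad F(z)=\frac{1+z^4(1-z)/8}{2-z}.$$

Then

$$\hat s=\frac1{1-z}+\lambda\Big[F(z)-\frac{z^3(2-z)}{8(1-z)}\Big].$$

The even samples of $s$ equal 1. The odd samples have modulus at most $1/2+1/16+1/4<1$. The indicator $\gamma$ of the even integers lies in $\Gamma$, and $\langle\phi,\gamma\rangle=F(1)=1$.

For $n\ge5$, we have $\phi(2n)=-2^{-n-1}$ and $\phi(2n+1)=0$. Lemma 3.3 applies with $\chi(j)=-\gamma(j)$ for large $j$. Hence, (P1) fails.

## 5. Dependence on the Weights for a Sinusoidal Input

The irrational optima of Section 3.3 belong to specially constructed plants. We now show that they also arise for the sensitivity of the unit delay. Thus,

$$\hat h=1,\qquad \hat u=\lambda,\qquad \Phi=\{\phi\in l_1:\phi(0)=1\},\qquad E=\mathbb R\delta.$$

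Let $w(k)=\sin k\theta$, with $\theta/\pi$ irrational. Fix $c_1,c_2,c_4$, and vary $c_3$.

We use (11), with $n_t=ie^{-it\theta}$. The set $\Gamma$ corresponds to the disc $|\zeta|\le1$, and $\|\gamma\|_\infty=|\zeta|$. By (2), $|x_\infty|\le M$. Let

$$Z_0=\{\pm n_t:t\ge0\}.$$

This set is countable and does not contain 1.

**Lemma 5.1.** The optimum is $\delta$ if and only if $c_3\le c_1$. For $c_3\ge c_1$, we have $|x_\infty|=M$, and the multipliers can be chosen with

$$c_3m=c_1,\qquad \zeta=x_\infty/M. \tag{14}$$

If $c_3>c_1$ and this $\zeta$ is not in $Z_0$, the optimum is not FIR and has infinitely many contact times.

**Proof.** The response of $\delta$ has the unattained peak 1. For $\phi=\delta$, (4) therefore forces $\mu=0$, $m=1$, and $\zeta=1$. Condition (3) becomes $c_1\chi(j)=-c_3\cos j\theta$ for $j\ge1$, which is solvable exactly when $c_3\le c_1$. This also proves (14) for $c_3=c_1$.

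Let $c_3>c_1$. If $j\ge1$ and $\phi(j)\ne0$, then (3) and Lemma 3.2 give

$$c_3|g(j)|>c_1\ge c_3m|\gamma(j)|.$$

Hence, $\mu(t)\ne0$ for some $t\ge j$. If $\phi$ is not FIR, there are thus infinitely many contact times, and Lemma 3.2 gives $|x_\infty|=M$ and (14).

Suppose that $\phi$ is FIR, with last nonzero sample at $L\ge1$. Choose $t\ge L$ with $\mu(t)\ne0$. Since $x_t=x_\infty$ and $|x_\infty|\le M$, (4) gives

$$x_\infty/M=\operatorname{sgn}\mu(t)\,n_t\in Z_0.$$

By irrationality, there is only one such $t$. We may take $\zeta=x_\infty/M$, since this is forced if $m>0$. Then

$$c_3(|\mu(t)|+m)\ge c_3|g(L)|>c_1\ge c_3m.$$

Transfer mass from $|\mu(t)|$ to $m$ until $c_3m=c_1$. This preserves (4) and leaves $g(j)$ unchanged for $j\le t$. For $j>t$, condition (3) holds with $\chi(j)=-\zeta\cdot d_j$. □

**Lemma 5.2.** The map $c_3\mapsto\zeta=x_\infty/M$ is absolutely continuous on $[c_1,\infty)$.

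**Proof.** Let primes refer to the optimum for a second weight $c_3'\ge c_1$. By (4) and (14), $M=\langle\phi,g\rangle$ and

$$M'\ge\sum_t\mu(t)s'(t)+mM'=\langle\phi',g\rangle+mM'(1-\zeta\cdot\zeta').$$

Add the subgradient inequalities for the other three terms of $f$, and use (3). This gives the first inequality in

$$\tfrac12c_1M'|\zeta-\zeta'|^2\le f(\phi')-f(\phi)\le(c_3'-c_3)(M-M').$$

The second follows from the optimality of $\phi'$ for $c_3'$.

Consequently, $M$ is nonincreasing in $c_3$, and $M\le1$. Also, $M'\ge|s'(1)|=|\sin\theta|$. For a finite family of disjoint intervals, the Cauchy–Schwarz inequality now gives

$$\Big(\sum|\Delta\zeta|\Big)^2\le\frac{2}{c_1|\sin\theta|}\sum|\Delta c_3|\sum|\Delta M|\le\frac{2}{c_1|\sin\theta|}\sum|\Delta c_3|.\qquad\square$$

Let $\epsilon(t)=\sum_{j>t}|\phi(j)|$. Let $\alpha_t\in[0,\pi/2]$ be the angle between $\zeta$ and the line $\mathbb Rn_t$.

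**Lemma 5.3.** If the optimum is not FIR, then it is irrational. Moreover,

$$\epsilon(t)\le M\alpha_t^2\quad\text{for all large }t\text{ with }\alpha_t\le\pi/4, \tag{15}$$

$$\epsilon(t)\sim M\alpha_t^2/2\quad\text{as }t\to\infty\text{ through contact times}. \tag{16}$$

**Proof.** By (5), $-\operatorname{sgn}\phi(j)\,d_j\to\zeta$ along the support. Since $j\theta$ is equidistributed modulo $\pi$, the support has density zero. A rational sequence with arbitrarily long runs of zeros is FIR, so $\phi$ is irrational.

The same limit gives $x_t=M\zeta+\epsilon(t)(\zeta+o(1))$. Hence,

$$|s(t)|=M\cos\alpha_t+\epsilon(t)(\cos\alpha_t+o(1)).$$

Using $|s(t)|\le M$ gives (15). At contact times, equality holds. Since $\epsilon(t)\to0$, this forces $\alpha_t\to0$ and gives (16). □

We say that $\theta/\pi$ has *irrationality exponent 2* if

$$\operatorname{dist}(k\theta,\pi\mathbb Z)\ge k^{-1-o(1)}\quad\text{as }k\to\infty. \tag{17}$$

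By the Borel–Cantelli lemma, this holds for almost every $\theta$. Let $\nu_L$ be the least cost among closed loops supported in $[0,L]$.

**Theorem 5.1.** Consider the unit delay with $w(k)=\sin k\theta$ and $\theta/\pi$ irrational. For all $c_1,c_2,c_4,\eta>0$, there is a set $C\subset(c_1,c_1+\eta)$ of positive Lebesgue measure such that the optimum is irrational for every $c_3\in C$.

If (17) holds, $C$ can be chosen so that, for every $c_3\in C$:

(i) The number of nonzero samples of $\phi$ in $[0,t]$ is $t^{o(1)}$, and

$$\limsup_{t\to\infty}\frac{\log|\phi(t)|}{\log t}=\limsup_{t\to\infty}\frac{\log\epsilon(t)}{\log t}=-2.$$

(ii) The unit circle is a natural boundary of $\hat\phi$.

(iii) The best FIR designs satisfy

$$\limsup_{L\to\infty}\frac{\log(\nu_L-\nu)}{\log L}=-4.$$

**Proof.** *Choice of $C$.* Let $Z\supset Z_0$ be a Borel null subset of the circle with $1\notin Z$, and put

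$$C=\{c_3\in(c_1,c_1+\eta):\zeta\notin Z\}.$$

At $c_3=c_1$, we have $\zeta=1$. If $\zeta$ is constant on $[c_1,c_1+\eta)$, then $C$ is the whole open interval. Otherwise, the range of $\zeta$ contains an arc, and $\zeta(C)$ contains almost all of that arc. An absolutely continuous map sends null sets to null sets, so $C$ has positive measure in either case. Taking $Z=Z_0$ and using Lemmas 5.1 and 5.3 proves the first assertion.

Now assume (17). Let $Z$ consist of $Z_0$ and of all $\zeta$ for which, for some $a>1$, we have $\alpha_t<t^{-a}$ infinitely often. This set is null by the Borel–Cantelli lemma. It does not contain 1, since for $\zeta=1$,

$$\alpha_t\ge\tfrac12\operatorname{dist}(2t\theta,\pi\mathbb Z).$$

Fix $c_3$ in the corresponding set $C$.

We use two consequences of (17), with points taken modulo $\pi$:

- **(S)** The points $j\theta$, $0\le j\le2t$, are separated by at least $t^{-1-o(1)}$.
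- **(D)** Every point is within $t^{-1+o(1)}$ of some $j\theta$ with $t/2\le j\le t$.

The first is immediate. For the second, Dirichlet's theorem gives a reduced fraction $a/q$ with $q\le t/2$ and $|q\theta/\pi-a|\le2/t$. By (17), $q\ge t^{1-o(1)}$. Any $q$ consecutive multiples of $\theta$ come within $2\pi/q$ of every point.

*Proof of (i).* By (D), (15), and the monotonicity of $\epsilon$,

$$\epsilon(t)\le t^{-2+o(1)}. \tag{18}$$

By (16) and $\zeta\notin Z$, we have $\epsilon(t)\ge t^{-2-o(1)}$ along the infinitely many contact times. This proves the assertion about $\epsilon$.

By (16) and (18), the contact times $t'\in[t,2t]$ have $\alpha_{t'}\le t^{-1+o(1)}$. By (S), there are at most $t^{o(1)}$ of them. They divide $[t,2t]$ into at most $t^{o(1)}$ blocks. On each block,

$$g(j)=\xi\cdot d_j,\qquad \xi=m\zeta+\sum_{t'\ge j}\mu(t')n_{t'},$$

with $\xi$ constant.

Let $\beta_j\in[0,\pi/2]$ be the angle between $\xi$ and $\mathbb Rd_j$. For large $j$ in the support, $\rho(j)=0$, so (3) gives

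$$2c_2|\phi(j)|=c_3|\xi|\cos\beta_j-c_1.$$

In particular, $c_3|\xi|>c_1$. For two support points $j,j'$ in the same block, it follows that

$$2\sin^2\frac{\beta_j-\beta_{j'}}2\le|\cos\beta_j-\cos\beta_{j'}|\le\frac{2c_2}{c_1}\epsilon(t-1)\le t^{-2+o(1)}.$$

The corresponding points $j\theta$ therefore lie in two arcs of length at most $t^{-1+o(1)}$. By (S), each block contains at most $t^{o(1)}$ support points, uniformly over the blocks. Summing over blocks and dyadic intervals proves the counting assertion.

By (18), $|\phi(t)|\le t^{-2+o(1)}$. Suppose that $|\phi(t)|\le t^{-2-a}$ eventually, for some $a>0$. The count just obtained would give $\epsilon(t)\le t^{-2-a+o(1)}$, a contradiction. This proves (i).

*Proof of (ii).* By (i), $\hat\phi$ has radius of convergence 1, and its nonzero coefficients have density zero. Fabry's gap theorem states that the circle of convergence of such a series is a natural boundary (Ref. 12, Chapter 11).

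*Proof of (iii).* By strong convexity, every $\phi'\in\Phi$ satisfies $f(\phi')-\nu\ge c_2\|\phi'-\phi\|_2^2$. Thus,

$$\nu_L-\nu\ge c_2\phi(L+1)^2,$$

and (i) gives the lower bound on the upper limit.

For the upper bound, use (D) to choose $j\in[L/2,L]$ and $d=\pm d_j$ within $L^{-1+o(1)}$ of $\zeta$. Put $x=x_{j-1}$ and $\epsilon=\epsilon(j-1)$. Then

$$|x-M\zeta|\le\epsilon\le L^{-2+o(1)}.$$

So the angle $\beta$ between $x$ and $d$ is at most $L^{-1+o(1)}$. Set

$$b=\max\{|x|-M,0\}\le\epsilon,\qquad a=b(1+\beta^2).$$

For large $L$, we have $|x-ad|\le M$. This is clear if $b=0$, and otherwise

$$|x-ad|^2\le(|x|-a)^2+a|x|\beta^2=M^2-b\beta^2(M-o(1))\le M^2.$$

Let $\phi'$ agree with $\phi$ before time $j$, satisfy $\phi'(j)d_j=-ad$, and vanish afterward. Its response has peak at most $M$. Also, $\|\phi'\|_\infty\le\|\phi\|_\infty$, since $a<1=\phi(0)$. Therefore,

$$\nu_L-\nu\le c_1(a-\epsilon)+c_2a^2\le c_1\epsilon\beta^2+c_2a^2\le L^{-4+o(1)}.\qquad\square$$

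## 6. Conclusions

A positive $l_1$-weight does not by itself make the composite optimum FIR. For bounded rational inputs that converge, have an aperiodic steady state, or are sinusoids, it does so for all plants and weights exactly when every FIR response attains its peak. For the unit delay and $\sin k\theta$ with almost any $\theta$, there is a set of weights of positive measure on which the optimal closed loop is not exponentially stable and FIR designs converge only polynomially.

Three questions remain open here. Inputs with a general nonconstant periodic steady state are not classified, and Example 4.2 shows that they need a different criterion. We have not given a priori length bounds for the new FIR cases. Finally, we do not know whether the optimum in Theorem 5.1 is irrational for almost every $c_3>c_1$.
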